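\documentclass[11pt]{llncs}
\usepackage{fullpage,amsmath,amssymb}
\newcommand{\E}{\mathrm{E}}
\begin{document}
\title{On-line Viterbi Decoding with Many States\\ and Its Cubic Coalescence Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we determine how the memory of the on-line Viterbi algorithm depends on both the sequence length $n$ and the number of states $m$, for shift-register hidden Markov models (HMMs) with independent Gaussian branch scores. On i.i.d.\ input, the expected maximum length of the back pointer table is $\Theta(\log^3 m\,\log n)$, with absolute constants, once $n$ exceeds a fixed power of $m$. The same order holds for sequences generated by the HMM at a rate above channel capacity, whereas below capacity the order is $\Theta(\log n)$. No exact decoder has a smaller delay. The result establishes, on the shift-register trellis, the coalescence time scale $\log^3 m$ that Brunet, Derrida and Simon predicted for optimal paths in sparse mean-field graphs.
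\end{abstract}

\section{Introduction}

The Viterbi algorithm \cite{Forney1973} finds the most probable state path of a hidden Markov model (HMM). After each input symbol, it holds one candidate path, called a \emph{survivor}, for each of the $m$ states. Traced backwards, the survivors usually meet. The part of the answer before this coalescence point is final, and only the back pointers after it have to be stored.

\v{S}r\'amek, Brejov\'a and Vina\v{r} \cite{Sramek2007} gave an on-line algorithm that detects coalescence points as they appear. For symmetric two-state HMMs, they related its memory to a random walk on an interval of length $K$, and obtained an expected maximum table length of about $(2K^2/\pi^2)\ln n$. They suggested that the memory is $\Theta(m\log n)$ for larger models too, and asked for an analysis of multi-state HMMs and for the features of a model that make it expensive. The coefficient of $\log n$ matters here: their gene finder needed about $10^5$ columns when $\ln n$ was below $17$.

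Two lines of work address larger models. The first looks for special input words that force coalescence, known as barriers \cite{Lember2010,Lember2017} or rank-one max-plus products \cite{Mairesse1997,Merlet2004}. Such words lead to logarithmic bounds for a fixed HMM, but do not identify the dependence on $m$. The second concerns convolutional codes, whose $m=2^\nu$ states are the contents of a shift register. At rates below capacity, a traceback depth proportional to $\nu$ is sufficient \cite{Forney1974,Hemmati1977,Onyszchuk1991}, because the transmitted path attracts all survivors. This argument is not available when no path stands out. That is the case for the i.i.d.\ input studied in \cite{Sramek2007} and for weak signals, and it is also the regime of trellis source coding \cite{Viterbi1974}.

For that regime, there is a prediction from physics. Brunet et al.\ \cite{Brunet2006,Brunet2007} argued that ancestral lines in a population of size $m$ under selection coalesce in time of order $\log^3m$. Brunet, Derrida and Simon \cite{Brunet2008} expected the same for optimal paths in a randomly wired trellis of bounded in-degree, but their simulations were too small to check it. This time scale has been proved for the genealogy of branching Brownian motion with absorption \cite{Berestycki2013}, and for the fluctuations of branching Brownian motion with selection \cite{Maillard2016}. In those models, particles are removed by position or by rank. In the Viterbi algorithm, a path is removed when it collides with a better one in a fixed graph.

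In this paper, we prove the cubic law for the shift-register trellis with Gaussian scores. We bound the whole tail of the coalescence depth from both sides, and conclude that the expected maximum table length is $\Theta(\log^3m\,\log n)$. The factor $\log^3m$ is present at every signal strength below the capacity threshold, and absent above it.

The exponent has a random walk explanation. After a linear term is subtracted, the score along a survivor moves in an interval of length $L=\Theta(\log m)$. A free walk would leave the interval in $L^2$ steps, as in the two-state case. Survivors, however, are selected from exponentially many paths, and behave like walks conditioned to stay inside. Such a walk spends a fraction $L^{-3}$ of its time near the upper end, which is where one survivor can take over from another.

Our proofs use the change of measure along a path familiar from branching processes \cite{Lyons1995}. The sine test function and the width of the interval in the lower bound come from \cite{Brunet2006,Berestycki2013}. The upper bound rests on a transformation of the input that turns two disjoint survivors into two coalescing ones. It includes an exchange of paths in the spirit of \cite{Karlin1959}. Perturbations of weights along optimal paths were used to prove coalescence in the plane in \cite{Dembin2022}.

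\section{On-line Viterbi algorithm on shift-register HMMs}

The states of our HMM are the $m=2^\nu$ binary words of length $\nu$. In each step, the HMM appends a fair random bit and drops the oldest one. It emits a vector $X_t$ of $2m$ independent normal variables of variance one, indexed by the transitions. The coordinate of the transition just taken has mean $\mu$, and the others have mean zero. (To have emissions in states, use the transitions as states.) This is Viterbi's orthogonal convolutional code on the Gaussian channel \cite{Viterbi1967}. Its rate is $\ln2$ and the capacity is $\mu^2/2$ nats per step, so the two are equal when $\mu$ is
\[
\beta=\sqrt{2\ln 2}.
\]
Up to a constant and a positive factor, the log-probability of a path is the sum of the observations on its transitions. The decoder therefore does not need to know $\mu$. We also run it on i.i.d.\ noise, which is the case $\mu=0$.

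A \emph{path} $\xi$ over the time interval $[s,t]$ is a binary word $b_{s-\nu+1}\dots b_t$. Its \emph{node} $\xi(i)$ at time $i$ is given by $b_{i-\nu+1}\dots b_i$, and its \emph{edge} in step $i$ by $b_{i-\nu}\dots b_i$. Two states are joined by exactly $2^k/m$ paths of length $k\ge\nu$, and by at most one path of each smaller length. An edge $e$ in step $t$ has \emph{weight} $w(e)=X_t(e)-\beta$, and $w(\xi)$ is the total weight of $\xi$. Subtracting $\beta$ does not affect the decoder.

Starting from a real vector $A_0$, the algorithm computes the scores
\[
A_t(y)=\max_{e:\,x\to y}\{A_{t-1}(x)+w(e)\}.
\]
The survivor of $y$ at time $t$ is the path attaining $A_t(y)$. Ties have probability zero, so two survivors with a common node coincide before that node. Let $D_t$ be the smallest $k$ such that all survivors at time $t$ have the same node at time $t-k$, with $D_t=t$ if there is none. The algorithm of \cite{Sramek2007} keeps a table of $D_t$ columns with $m$ back pointers each. We are interested in $M_n=\max_{t\le n}D_t$.

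Note that $D_t$ is a property of the decoding problem itself. Every survivor is a prefix of the optimal path for some continuation of the input. Thus no exact decoder can have output any of the last $D_t$ states at time $t$.

\section{Memory requirements on shift-register HMMs}

In this section, we prove the following two theorems. The letters $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\nu$, on $A_0$, or on the length of the input. We assume throughout that $\nu$ is sufficiently large, and $o(1)$ refers to $\nu\to\infty$.

\begin{theorem}\label{thm:main}
Fix $0\le\mu<\beta$. There are $c,C>0$, depending only on $\mu$, with the following properties.
\begin{itemize}
\item[(a)] For $k\le t$, the survivors of any two given states at time $t$ have different nodes at time $t-k$ with probability at most $Ce^{-ck/\nu^3}$.
\item[(b)] For $k<t$, we have $m^{-C}e^{-Ck/\nu^3}\le\Pr(D_t>k)\le Cm\,e^{-ck/\nu^3}$.
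\item[(c)] Uniformly in $t\ge\nu^3$, we have $\Pr(D_t\ge c\nu^3)=1-o(1)$.
\item[(d)] For $n\ge m^C$, we have $c\,\nu^3\ln n\le\E[M_n]\le C\nu^3\ln n$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:strong}
Fix $\mu>\beta$. There are $c,C>0$, depending only on $\mu$, such that $c\ln n\le\E[M_n]\le C\ln n$ for $n\ge m^C$.
\end{theorem}

The upper bound in Theorem \ref{thm:strong} is essentially classical \cite{Forney1974}, and is included to locate the transition. We first analyze i.i.d.\ input, and assume $\mu=0$ until Section \ref{sec:hmm}.

\subsection{Best paths in i.i.d.\ sequences}

For a vector $A$ indexed by states, define
\[
\alpha(A)=\frac1\beta\ln\sum_xe^{\beta A(x)},\qquad\text{and let}\qquad L=\frac{\ln m}{\beta}=\frac{\beta\nu}2 .
\]
We allow entries $-\infty$, provided that some entry is finite. Since $\E[e^{\beta w(e)}]=1/2$, Markov's inequality gives, for any state $y$, any $k\ge\nu$ and any $r>0$,
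\begin{equation}\label{eq:first}
\Pr\big(A(\xi(0))+w(\xi)>\alpha(A)-L+r\text{ for some $\xi$ over $[0,k]$ ending in }y\big)\le e^{-\beta r}.
\end{equation}
The same holds with time reversed. It also holds for the paths that avoid a fixed set of edges, regardless of the weights on that set.

We will show that (\ref{eq:first}) is sharp up to $o(L)$. The product $\Lambda(\xi)=\prod_{e\in\xi}2e^{\beta w(e)}$ has mean one. Used as a density, it makes the weights on $\xi$ standard normal and leaves the others unchanged.

\begin{lemma}\label{lem:second}
For $0<\eta<1/10$, there is $c>0$ such that the following holds. Let $U,U'$ be sets of $m^a$ and $m^b$ states with $a,b\ge\eta$. Let $-1\le d\le a+b-1-\eta$ and $\nu^{3/2}\le k\le c\nu^3$. Call a path of length $k$ \emph{straight} if, for every $j$, its first $j$ edges have total weight within $\eta L/8$ of $jdL/k$. Put $Z(\xi)=\Lambda(\xi)$ for straight paths and $Z(\xi)=0$ otherwise. If $\xi,\xi'$ are independent uniform paths from $U$ to $U'$, then
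\[
p:=\E[Z(\xi)]\ge m^{-\eta/4},\qquad
\E[Z(\xi)Z(\xi');\ \xi,\xi'\text{ share an edge}]\le p^2m^{-\eta/3}.
\]
The average of $Z$ over all paths from $U$ to $U'$ is at least $p/2$ with probability at least $1-4m^{-\eta/3}$.
\end{lemma}

\begin{proof}
The number $p$ is the probability that a standard Gaussian walk is straight. Such a walk stays in $[-x,x]$ for $k$ steps with probability at least $e^{-C-Ck/x^2}$. Shifting a symmetric set by a vector $z$ multiplies its standard Gaussian measure by at least $e^{-|z|^2/2}$. Hence $-\ln p\le C+Ck/(\eta L)^2+L^2/(2k)$, which proves the first bound if $c$ is small.

Split the common edges of $\xi$ and $\xi'$ into maximal runs. If $\xi$ is straight, a run of $j$ edges contributes a factor of at most $2^jm^{jd/k+\eta/4}$ to $\Lambda(\xi')$. The factors of $\Lambda(\xi')$ outside the runs are independent of $Z(\xi)$ and have mean one.

A run of $j$ edges requires the two words to agree on $j+\nu$ consecutive bits, and different runs involve disjoint bits. At most one run involves the first $\nu$ bits, and at most one the last $\nu$ bits. The probability of a given family of runs is thus at most the product of the numbers $2^{-j}/m$, with an extra factor $m^{1-a}$ if the first $\nu$ bits are involved and $m^{1-b}$ if the last $\nu$ bits are.

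Apart from $m^{\eta/4}$, each run therefore contributes $m$ raised to at most
\[
-1+d^+,\qquad -a+d^+,\qquad -b+d^+,\qquad\text{or}\qquad 1-a-b+d+2\nu/k,
\]
according to whether it involves neither end, one end, or both. Here $d^+=\max(d,0)$. All four exponents are at most $-\eta+o(1)$. A run has at most $k^2$ positions, so the expectation in question is at most
\[
p\sum_{i\ge1}\big(k^2m^{-3\eta/4+o(1)}\big)^i\le p^2m^{-\eta/3}.
\]
The values of $Z$ on edge-disjoint paths are independent, so the last claim follows from Chebyshev's inequality.\qed
\end{proof}

\begin{lemma}\label{lem:connect}
For $0<\varepsilon<1$, there is $c>0$ such that for all vectors $A,B$ and all $2\nu^{3/2}\le k\le c\nu^3$, with probability at least $1-m^{-c}$ some path $\xi$ over $[0,k]$ satisfies
\[
A(\xi(0))+w(\xi)+B(\xi(k))\ge\alpha(A)+\alpha(B)-(1+\varepsilon)L.
\]
\end{lemma}

\begin{proof}
Let $\eta=\varepsilon/16$ and $A_0=A$. We claim that $A$ determines a time $s\le\lceil\eta\nu\rceil$ and a set $U$ of $m^a$ states, $a\ge\eta$, such that with probability at least $1-m^{-\eta}$,
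\begin{equation}\label{eq:level}
A_s(x)\ge\alpha(A)-aL-7\eta L\qquad\text{for all }x\in U.
\end{equation}
For some $j$, the $j$-th largest of the numbers $e^{\beta A(x)}$ is at least $e^{\beta\alpha(A)}/(j(1+\ln m))$. If $j\ge m^\eta$, take $s=0$ and the best $j$ states. Otherwise, $\max A\ge\alpha(A)-\eta L-o(L)$. In that case take $s=\lceil\eta\nu\rceil$, and let $U$ consist of the $2^s$ states reachable from the best state in $s$ steps. Each of the $2^s$ paths has weight below $-3\beta s$ with probability at most $2^{-4s}$, and the claim follows.

Apply the same argument backwards to $B$, obtaining a set $U'$ of $m^b$ states. Then join $U$ to $U'$ by a straight path with $d=a+b-1-\eta$, using Lemma \ref{lem:second}.\qed
\end{proof}

These estimates already show that the table is long at a typical time.

\begin{lemma}\label{lem:typical}
For a sufficiently small constant $c$ and $k=\lfloor c\nu^3\rfloor$, we have $\Pr(D_k\ge k/4)=1-o(1)$, uniformly in $A_0$.
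\end{lemma}

\begin{proof}
Take $\eta=1/100$, and choose $s$ and $U$ as in (\ref{eq:level}). Consider straight paths over $[s,k]$ from $U$ to the set of all states, with $d=a-1/2$. Every subpath of a straight path has weight at least $-0.51L$. If (\ref{eq:level}) holds, its running score, started from $A_s$, is at least $\alpha(A_0)-0.83L$ at all times from $2k/3$ on.

Call $\xi$ \emph{clean} if the nonempty paths using no edge of $\xi$ satisfy two conditions. Those that join two nodes of $\xi$ have weight at most $-0.9L$. Those that lead from time $0$ to a node of $\xi$ at a time at least $2k/3$ have score at most $\alpha(A_0)-0.9L$. All these paths have length at least $\nu$. By (\ref{eq:first}), $\xi$ is clean with probability $1-o(1)$, independently of its own weights.

By Lemma \ref{lem:second} and Markov's inequality, with probability $1-o(1)$ the clean paths contribute at least $p/4$ to the average of $Z$, while the pairs sharing an edge contribute less than $p^2/16$ to its square. Then there are two edge-disjoint paths that are straight and clean.

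The survivor of the last node of such a path follows that path in all steps from $2k/3$ on. Otherwise, its last detour could be replaced by a better one. Hence two survivors use different edges, and so have different nodes, in all these steps.\qed
\end{proof}

\subsection{Upper bound on the coalescence depth}

Let $c_0$ be the constant of Lemma \ref{lem:connect} for $\varepsilon=1/2$, and let $N=\lfloor c_0\nu^3\rfloor$. We consider a \emph{block} $[0,N]$ with a real initial vector $A_0$ and two real terminal vectors $B^1,B^2$. Let $\gamma_j$ be the path that is \emph{optimal for $B^j$}, meaning that it maximizes $A_0(\xi(0))+w(\xi)+B^j(\xi(N))$. Denote the maximum by $V_j$. Let $\mathcal D$ be the event that $\gamma_1$ and $\gamma_2$ have no common node. Our aim is to compare $\mathcal D$ with the event that they start together and separate inside the block.

The block is \emph{fast} if some path over $[0,N]$ has nonnegative weight. By Lemma \ref{lem:connect} with $A=B=0$, this fails with probability at most $m^{-c_0}$. The block is \emph{tame} if every path of length at most $\nu$ in it has $|w(\xi)|\le C_1\nu$. For a suitable constant $C_1$, this fails with probability at most $m^{-20}$.

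We may assume $\max B^1=\max B^2=0$. Any two states are joined in $\nu$ steps, so in a fast and tame block,
\begin{equation}\label{eq:tame}
w(\gamma_j)\ge-4C_1\nu\qquad\text{and}\qquad|V_1-V_2|\le2C_1\nu.
\end{equation}

For a large integer constant $K$, put $\ell=\lfloor N/(7K\nu)\rfloor$ and $r=\sqrt\ell$. Then $r=\Theta(L)$. The block contains $K\nu$ consecutive \emph{windows} of length $7\ell$. In a window starting at $t_0$, write $t_i=t_0+i\ell$, and call $[t_2,t_5]$ the \emph{plateau}. Let $f$ be the piecewise linear function with values
\[
0,\ -20r,\ 0,\ 0,\ 0,\ 0,\ 20r,\ -20r\qquad\text{at }t_0,\dots,t_7.
\]

Given two paths $\xi_1,\xi_2$, let $\delta$ be their bitwise sum modulo two. Let $\xi_{ij}$ have the bits of $\xi_i$ up to index $t_4$ and those of $\xi_j$ afterwards. The \emph{skeleton} is the union of these four paths within the window. It consists of $\xi_1$, $\xi_2$, and two \emph{bridges}, which are the parts of $\xi_{12}$ and $\xi_{21}$ over $[t_4,t_4+\nu]$. A nonempty path in the window is \emph{free} if it uses no skeleton edge.

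Given also a terminal vector $B$, let $B_t(x)$ be the maximum of $w(\xi)+B(\xi(N))$ over paths starting in state $x$ at time $t$. Write $\alpha=\alpha(A_{t_0})$ and $\alpha'=\alpha(B_{t_7})$. The window is \emph{good} for $(\xi_1,\xi_2,B)$ if the following conditions hold for $i=1,2$.
\begin{itemize}
\item[(S1)] $\delta_{t_0+1}=\delta_{t_4}=\delta_{t_4+1}=1$, and every run of zeros of $\delta$ in $(t_0,t_7]$ is shorter than $\sqrt\nu$.
\item[(S2)] For $t_0\le t\le t_7$, the weight of $\xi_i$ over $[t_0,t]$ is within $r$ of $f(t)$.
\item[(R1)] $A_{t_1}(\xi_i(t_1))\ge\alpha-L-r$ and $B_{t_6}(\xi_i(t_6))\ge\alpha'-L-r$.
\item[(R2)] Every free path $\xi$ from time $t_0$ to a skeleton node in the plateau has $A_{t_0}(\xi(t_0))+w(\xi)\le\alpha-L+r$. Every free path $\xi$ from such a node to time $t_7$ has $w(\xi)+B_{t_7}(\xi(t_7))\le\alpha'-L+r$.
\item[(R3)] Every free path between two skeleton nodes, at least one of them in the plateau, has weight at most $-L+r$.
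\item[(R4)] Each bridge has weight at most $-L$, and its subpaths have weight at most $r$.
\item[(R5)] Some path $\xi$ from $\xi_1(t_3)$ to time $t_7$ shares no edge with $\xi_1$ over $[t_3,t_4]$ and has $w(\xi)+B_{t_7}(\xi(t_7))\ge\alpha'-L-r$.
\end{itemize}
Under (S1), the four paths $\xi_{ij}$ have disjoint edges and disjoint interior nodes over $[t_4,t_4+\nu]$, since all of these contain the bits $t_4$ and $t_4+1$.

\begin{lemma}\label{lem:good}
If the constant $K$ is large enough, the following holds outside an event of probability $m^{-20}$. If the block is fast and tame and $\mathcal D$ occurs, then at least $\nu$ windows are good for $(\gamma_1,\gamma_2,B)$, where $B=\max(B^1-V_1,B^2-V_2)$.
\end{lemma}

\begin{proof}
Define a distribution $Q$ on triples $(\xi_1,\xi_2,w)$. Choose two independent uniform paths over $[0,N]$, choose weights $w^0$ with the original distribution, and add $\beta$ on the edges of $\xi_1\cup\xi_2$. For edge-disjoint paths of weight at least $-4C_1\nu$, the density of $Q$ with respect to counting measure times $\Pr$ is
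\[
(m2^N)^{-2}\Lambda(\xi_1)\Lambda(\xi_2)\ge m^{-C_2},
\]
where $C_2$ does not depend on $K$. By (\ref{eq:tame}), it suffices to find an exceptional set of triples of $Q$-probability at most $m^{-C_2-20}$.

The vector $B$ depends on $w$. However, up to an additive constant and an error of at most one, it equals $\max(B^1,B^2+z)$ for one of $O(\nu)$ integers $z$. We may therefore treat $B$ as fixed, prove (R1)--(R5) with $r-2$ in place of $r$, and take a union bound over $z$.

Under $Q$, the events that (S1) and (S2) both hold are independent for different windows. By Donsker's theorem, each has probability at least an absolute constant $p_0>0$. They occur in at least $p_0K\nu/2$ windows, except with probability $e^{-p_0K\nu/8}$.

Now fix $\xi_1,\xi_2$ and a window satisfying (S1). We show that every requirement in (R1)--(R5) fails with probability $o(1)$. For the requirements involving $B$, this holds conditionally on the weights after the window. For the others, it holds conditionally on the weights before the window.

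For (R1), apply Lemma \ref{lem:connect} to $w^0\le w$, with one of the two vectors supported on a single state. Condition (R2) follows from (\ref{eq:first}) and a union bound over $O(\ell)$ nodes. Condition (R4) follows from Gaussian tail bounds, because the edges of a bridge have mean $-\beta$ and $\beta\nu=2L$.

For (R3), paths of length at least $\nu$ are covered by (\ref{eq:first}). A shorter path from $\xi_{ij}(s)$ to $\xi_{i'j'}(t)$ exists only if these two words agree on $(t-\nu,s]$. Suppose this interval has at least $\sqrt\nu$ indices. By (S1), we get $i=i'$ if $s\le t_4$, we get $j=j'$ if $t-\nu\ge t_4$, and we get both equalities otherwise. In each case both nodes lie on one of the four paths, so the unique path between them is not free. A short free path thus has length above $\nu-\sqrt\nu$, and violates (R3) with probability at most $2^{\sqrt\nu}e^{-\beta(r-2)}$. There are only $O(\ell^2)$ pairs of nodes.

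For (R5), leave $\xi_1(t_3)$ by the edge that $\xi_1$ does not use, and continue along the path that is optimal for $w^0$ and $B_{t_7}$. By Lemma \ref{lem:connect}, this path has the required value with probability $1-o(1)$. Adding a fixed word supported on $(t_3+1,t_4]$ to all paths is an automorphism of the trellis that fixes the nodes at times $t_3+1$ and $t_7$. Hence the bits of our path in this interval are uniform. Its bit $t_3+1$ differs from that of $\xi_1$, so it shares an edge with $\xi_1$ over $[t_3,t_4]$ with probability at most $\ell/m$.

Expose the windows from right to left for the requirements involving $B$, and from left to right for the others. In each case, the probability of failures in at least $p_0K\nu/8$ windows satisfying (S1) is at most $2^{K\nu}o(1)^{p_0K\nu/8}\le e^{-K\nu}$. Altogether, at least $p_0K\nu/4$ windows are good, except with $Q$-probability $O(\nu)e^{-p_0K\nu/8}$. It remains to take $K$ large.\qed
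\end{proof}

The next lemma is the main step. It shows that each good window gives the two paths a chance of order at least $1/\nu$ to coalesce.

\begin{lemma}\label{lem:surgery}
Fix a window. Let $\mathcal G$ be the event that $\mathcal D$ occurs, the block is tame, and the window is good for the triple in Lemma \ref{lem:good}. Let $\mathcal S$ be the event that $\gamma_1$ and $\gamma_2$ start together and first differ at a time in $(t_0,t_7]$. Then $\Pr(\mathcal G)\le C\nu\Pr(\mathcal S)$.
\end{lemma}

\begin{proof}
We construct a map $w\mapsto w'$ from $\mathcal G$ to $\mathcal S$, up to null sets. Let $S_i(t)$ be the running score of $\gamma_i$ under $w$, including $A_0$. The choice of $B$ gives $A_t+B_t\le0$ everywhere, and $A_t(\gamma_i(t))=S_i(t)=-B_t(\gamma_i(t))$. The vectors $B$, $A_{t_0}$ and $B_{t_7}$ stay fixed during the construction.

Put $h_i=S_i(t_0)$ and $u=L-\alpha'$. From (S2), (R1) and $\alpha'\ge-S_i(t_7)$, we get
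\begin{equation}\label{eq:heights}
h_i\ge\alpha-L+18r,\qquad u-L+19r\le h_i\le u-18r.
\end{equation}
Let $h_-$ and $h_+$ be the smaller and the larger of $h_1,h_2$. Then $h_+-h_-\le L-37r$.

\paragraph{Raising one path:}
Let the vector $\tau$ equal $1/\ell$ on the edges of $\gamma_1$ over $[t_2,t_3]$, equal $-1/\ell$ on its edges over $[t_3,t_4]$, and vanish elsewhere. Adding a multiple of $\tau$ does not change the total weight of $\gamma_1$ or $\gamma_2$. Let $\theta$ be the largest number for which both remain optimal under $w^\theta=w+\theta\tau$.

By (R5), $S_1(t_3)+\theta\le u+r$. Thus $0\le\theta\le L$, and the new running score of $\gamma_1$ is at most $u+3r$ on the plateau. By the maximality of $\theta$, there are an index $j$ and a path $\rho$ that is optimal for $B^j$ under $w^\theta$ and has $0<\tau(\rho)\le1$. We choose them by a fixed rule.

\paragraph{Crossing the paths:}
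We define a map $\Psi$ on weight vectors. Step by step, exchange the weights on the bridge of $\gamma_{12}$ with those on $\gamma_2$, and the weights on the bridge of $\gamma_{21}$ with those on $\gamma_1$. Let $\Delta$ be the running score of $\gamma_1$ minus that of $\gamma_2$ at time $t_4$. Subtract $\Delta/\ell$ from each edge of $\gamma_{12}$ over $[t_4,t_5]$, and add it to each edge of $\gamma_{21}$ there.

The map $\Psi$ is a permutation of coordinates followed by a shear, so it is affine and preserves volume. It gives $\gamma_{12}$ the total score that $\gamma_2$ had, and $\gamma_{21}$ the total score that $\gamma_1$ had. Under $\Psi w^\theta$, the running score of $\gamma_{12}$ at $t\in[t_4,t_5]$ is $S_2(t)+\Delta(t_5-t)/\ell$, which lies in $[h_--3r,h_++3r]$. The same bounds hold for $\gamma_{21}$.

\paragraph{Checking optimality:}
Consider either the weights $w^\theta$ with \emph{active} paths $\gamma_1,\gamma_2$, or the weights $\Psi w^\theta$ with active paths $\gamma_{12},\gamma_{21}$. In both cases, the rest of the skeleton consists of two \emph{idle} segments, which carry the original weights of the bridges.

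Assign a height $H$ to each skeleton node. On an active path, it is the running score. At an interior node of an idle segment, it is the preceding height plus the weight of the edge, or $h_--5r$, whichever is larger. By (S2), (R4) and (\ref{eq:heights}), these heights satisfy
\[
\begin{array}{ll}
H\le u+3r\ \text{ on }[t_0,t_5],\qquad&H\le u-15r\ \text{ on }[t_4,t_5],\\[2pt]
H\ge h_--5r\ \text{ on }[t_2,t_5],\qquad&H\ge h_--21r\ \text{ on }[t_0,t_7].
\end{array}
\]
Extend $H$ to all nodes at times $t_0$ and $t_7$ by $A_{t_0}$ and $-B_{t_7}$, respectively.

Cut any path $\xi$ over the window at its skeleton nodes. Each piece is a skeleton edge or a free path. Define the \emph{gain} of a piece as its weight, plus the height of its first node, minus the height of its last node. The gains add up to the weight of $\xi$ plus $A_{t_0}(\xi(t_0))+B_{t_7}(\xi(t_7))$. There are four cases.
\begin{enumerate}
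\item A skeleton edge has gain at most zero. This needs checking only for the last edge of an idle segment. By (R4), its weight plus its initial height is at most $\max(h_++r-L,\,h_--4r)$, which is less than $h_--3r$.
\item A free piece ending in the plateau has negative gain. If it starts at time $t_0$, then (R2) bounds the gain by $(\alpha-L+r)-(h_--5r)\le-12r$. Otherwise, (R3) bounds it by $(u+3r)+(-L+r)-(h_--5r)\le-10r$.
\item A free piece starting in $[t_4,t_5]$ has negative gain. If it ends at time $t_7$, then (R2) gives the bound $-14r$. Otherwise, (R3) gives $(u-15r)+(-L+r)-(h_--21r)\le-12r$.
\item Any other free piece has the same gain under $w^\theta$ and $\Psi w^\theta$. Each of its ends lies on $\gamma_1\cup\gamma_2$ or on the boundary of the window. It therefore extends to a path over the block whose score under $w^\theta$, including $A_0$ and $B$, equals its gain. This score is at most zero by the choice of $\theta$.
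\end{enumerate}
Thus no path has positive score under $\Psi w^\theta$. For these weights, $\gamma_{12}$ is optimal for $B^2$ and $\gamma_{21}$ is optimal for $B^1$.

Under $w^\theta$, every piece of $\rho$ has gain zero. Since $\tau(\rho)>0$, case 2 shows that $\rho$ follows $\gamma_1$ from $t_2$ until some time $s\in(t_2,t_4)$, and then avoids the skeleton during $(s,t_5]$. We may take $\rho$ to coincide with $\gamma_1$ before $t_2$ as well. In particular, $\Psi$ changes no weight on $\rho$.

\paragraph{Breaking the tie:}
Define
\[
(w^*,\zeta,\chi)=
\begin{cases}
(w^\theta,\ \gamma_1,\ \gamma_2)&\text{if }j=2,\\
(\Psi w^\theta,\ \gamma_{12},\ \gamma_{21})&\text{if }j=1.
\end{cases}
\]
Under $w^*$, the path $\zeta$ is optimal for $B^{3-j}$, and both $\rho$ and $\chi$ are optimal for $B^j$. The paths $\zeta$ and $\rho$ start together and separate after time $s$. All three paths are edge-disjoint over $[t_5-\nu,t_5]$.

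Let $\sigma$ equal $1/\nu$ on the edges of $\zeta$ and $\rho$ over this interval, and zero elsewhere. We set
\[
w'=w^*+(\theta/L)\,\sigma .
\]
Every path $\xi$ has $\sigma(\xi)\le1$, with equality for $\zeta$ and $\rho$. These two paths thus remain optimal, and $w'\in\mathcal S$ unless $w'$ has ties.

\paragraph{Comparing probabilities:}
We bound the Jacobian of the map, its multiplicity, and the change in density.

On each of the finitely many sets where $(\gamma_1,\gamma_2,\rho,j)$ is constant, the map is affine. Write $w=w^\theta-\theta\tau$, where $w^\theta$ lies on the hyperplane on which $\gamma_j$ and $\rho$ tie. The score of $\gamma_j$ minus that of $\rho$ is $\theta\,\tau(\rho)$ under $w$. The score of $\chi$ minus that of $\rho$ is $-\theta/L$ under $w'$. The map $\Psi$, or the identity if $j=2$, preserves volume and carries the first of these two affine functions to the second. The absolute value of the Jacobian is therefore $1/(L\,\tau(\rho))\ge1/L$. In particular, $w'$ has no ties for almost every $w$.

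Next, $w'$ and $j$ determine $w$ outside a null set. Indeed, the optimal paths under $w'$ give $\zeta$, $\rho$ and $\sigma$. Since $\sigma(\chi)=0$, the number $\theta/L$ is the largest $x$ for which $\zeta$ and $\rho$ remain optimal under $w'-x\sigma$. This gives $\theta$ and $w^*$. The path $\chi$ is then the only optimal path for $B^j$ besides $\rho$. A further tie would confine $w^*$ to a proper affine subspace of its hyperplane, because three distinct zero-one vectors are never collinear. Finally, $\zeta$ and $\chi$ determine $\gamma_1$, $\gamma_2$, $\Psi$ and $\tau$. Hence the map is at most two-to-one.

The density of $w$ is proportional to $\exp(-\frac12\sum_e(w(e)+\beta)^2)$, and is invariant under permutations of coordinates. Both $\theta\tau$ and the vector added by the shear have coordinate sum zero and squared length $O(L^2/\ell)=O(1)$. By (S2), their inner products with the current weights are $O(Lr/\ell)=O(1)$. The vector $(\theta/L)\sigma$ has bounded length and coordinate sum, and its inner product with $w^*$ is $O(1)$ because the block is tame. Thus the density at $w$ is at most $C$ times the density at $w'$.

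A change of variables now gives $\Pr(\mathcal G)\le2CL\Pr(\mathcal S)$.\qed
\end{proof}

The events $\mathcal S$ of different windows are disjoint, and optimal paths that have separated almost surely never meet again. Summing Lemma \ref{lem:surgery} over the windows and using Lemma \ref{lem:good}, we obtain
\begin{equation}\label{eq:hazard}
\Pr(\mathcal D,\ \text{the block is fast})\le C\Pr\big(\gamma_1(0)=\gamma_2(0),\ \gamma_1(N)\ne\gamma_2(N)\big)+2m^{-20},
\end{equation}
uniformly in $A_0$, $B^1$ and $B^2$.

\begin{lemma}\label{lem:upper}
The survivors of any two given states at time $t$ have different nodes at time $t-k$ with probability at most $Ce^{-ck/\nu^3}$.
\end{lemma}

\begin{proof}
Let $p_i$ be this probability for $k=iN$. For $i\ge1$, apply (\ref{eq:hazard}) to the block $[t-(i+1)N,\,t-iN]$, conditionally on the weights outside it. Here $B^j(x)$ is the best weight of a path from $x$ at the end of the block to the $j$-th given state at time $t$. The event on the right of (\ref{eq:hazard}) has unconditional probability $p_i-p_{i+1}$.

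Let $R=\lceil20/c_0\rceil$. By independence, one of any $R$ consecutive blocks is fast, except with probability $m^{-20}$. Summing over these blocks gives
\[
p_{i+R}\le C(p_i-p_{i+R})+(2R+1)m^{-20}.
\]
By iteration, the probability in the lemma is at most $Ce^{-ck/\nu^3}+Cm^{-20}$.

To remove the last term, let $q(k)$ be the supremum over $A_0$ of the probability that the survivors at time $k$ do not all start in the same node. A union bound gives $q(k_1)\le m^{-18}$ for some $k_1=\Theta(\nu^4)$. Conditioning on the first $k$ steps shows that $q(k+k')\le q(k)q(k')$. Thus $q(k)\le e^{-ck/\nu^3}$ for $k\ge k_1$. For $k<k_1$, we have $m^{-20}\le e^{-ck/\nu^3}$ if $c$ is small.\qed
\end{proof}

\subsection{Lower bound on the coalescence depth}

We now build an input distribution under which two survivors stay apart, and bound its relative entropy. For a new large constant $K$, put
\[
W=L+\frac{3\ln\nu}\beta,\qquad\kappa=\frac\pi{W+2K},\qquad v=\sqrt{\beta^2-\kappa^2}.
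\]
Then $e^{vW}=\Theta(m\nu^3)$. In this subsection only, we use the weights $w(e)=X_t(e)-v$.

For $a\in[0,W]$, let $d(a)=1+\min(a,W-a)$. With $w$ denoting the weight of a single edge, define
\[
F(a)=e^{va/2}+e^{3va/2-vW/2},\qquad Tf(a)=2\,\E\big[f(\min(a+w,W));\ a+w>0\big].
\]
The operator $T$ describes a branching walk that is killed at zero and capped at $W$. It preserves the class of nonnegative nondecreasing functions.

\begin{lemma}\label{lem:green}
If $K$ is large enough, then $\sum_{j\ge0}T^jF(a)\le Ce^{va}d(a)$ on $[0,W]$.
\end{lemma}

\begin{proof}
For real $a$, let
\[
g(a)=e^{-va/2}+e^{-v(W-a)/2},\qquad h(a)=\kappa^{-1}\sin(\kappa(a+K))-g(a).
\]
On $[0,W]$, we have $F(a)=e^{va}g(a)$ and $K/2-2\le h(a)\le Cd(a)$. Let $h^*$ equal $0$ on $(-\infty,0]$, equal $h$ on $(0,W]$, and equal $h(W)e^{-v(a-W)}$ for $a>W$. Put $f(a)=e^{va}h(a)$. For a standard normal variable $G$, direct calculation gives
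\begin{align*}
Tf(a)&=e^{va}e^{\kappa^2/2}\,\E[h^*(a+G)],\\
e^{\kappa^2/2}\,\E[h(a+G)]&=h(a)-(e^{\kappa^2/2+v^2/8}-1)g(a)\le h(a)-g(a)/8 .
\end{align*}

At distance $x$ outside $[0,W]$, the function $h$ is below its value at the nearest endpoint by at most $x+e^{vx/2}-1$. Hence $h^*-h\le Cg$ everywhere, with $C$ independent of $K$. Moreover, $h^*\le h$ for $x\le K'$, where $K'\to\infty$ as $K\to\infty$. For $a\in[0,W]$ and large $K$, this gives
\[
\E[(h^*-h)(a+G)]\le Cg(a)\,\E[e^{v|G|/2};\ |G|>K']\le g(a)/20.
\]
Therefore $Tf\le f-F/16$. Since $f\ge0$ on $[0,W]$, iteration gives $\sum_jT^jF\le16f$.\qed
\end{proof}

\begin{lemma}\label{lem:lower}
For every $A_0$ and $k\ge1$, with probability at least $m^{-C}e^{-Ck/\nu^3}$ two survivors at time $k$ have different nodes at time $1$.
\end{lemma}

\begin{proof}
Assume $\max A_0=0$. We construct a distribution $Q$ on triples $(\xi_1,\xi_2,w)$ under which $\xi_1$ and $\xi_2$ are almost surely such survivors. There are at most $m^2$ pairs of survivors. By Jensen's inequality, the probability $P$ in the lemma thus satisfies
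\begin{equation}\label{eq:entropy}
\ln(m^2P)\ge\mathrm{Ent}(\xi_1,\xi_2)-\E_Q\big[\mathrm{KL}\big(Q(\cdot\mid\xi_1,\xi_2)\,\|\,\Pr\big)\big],
\end{equation}
where Ent is entropy and KL is relative entropy. We refer to the contributions to the last term as \emph{costs}.

\paragraph{The two paths:}
Both paths start in the same state, which maximizes $A_0$. The new bits of $\xi_1$ are fair. The bitwise sum $\delta$ of the two paths has $\delta_1=1$. Its later bits are fair, except that a one is forced after $\nu-1$ consecutive zeros. The paths have no common node after time zero, and their entropy is at least $(2k-1-2k/m)\ln2$.

\paragraph{Weights on the paths:}
Let $\varphi$ be the standard normal density. Let $\psi(a)=\sin(\pi a/W)$ on $[0,W]$ and zero elsewhere, and let $\bar\psi=\varphi*\psi$. On $[0,W]$,
\[
e^{-\pi^2/(2W^2)}\psi\le\bar\psi\le\psi+\pi/W.
\]
The first inequality holds because the omitted parts of the sine contribute negatively to its convolution with $\varphi$. The second follows from the Lipschitz bound on $\psi$.

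Let $S_1,S_2$ be stationary Markov chains with transition density $\varphi(b-a)\psi(b)/\bar\psi(a)$, independent of each other and of the paths. The stationary density is proportional to $\psi\bar\psi$, and is at most $Cd(a)^2/W^3$. By Lemma \ref{lem:green},
\begin{equation}\label{eq:stationary}
\E\big[e^{-vS_i(t)/2}\big]\le C\nu^{-3},\qquad\sum_{j\ge0}\E\big[T^jF(S_i(t))\big]\le Ce^{vW}/W^3\le Cm.
\end{equation}
The transition density has a monotone likelihood ratio, so the chain is stochastically monotone. Hence a nondecreasing function of $S_i(s)$ and a nonincreasing function of $S_i(t)$ have nonpositive covariance.

Give $\xi_i$ the running score $\hat S_i(t)=\min(t/\nu,1)S_i(t)$. The density of $(S_i(1),\dots,S_i(k))$ is at most
\[
e^{k\pi^2/(2W^2)}\prod_{t=2}^k\varphi(a_t-a_{t-1}),
\]
and passing to $\hat S_i$ multiplies it by at most $\nu^\nu/\nu!\le e^\nu$. Under $\Pr$, running scores $\hat a_t$ with $\hat a_0=0$ have density $e^{-v\hat a_k-kv^2/2}\prod_{t=1}^k\varphi(\hat a_t-\hat a_{t-1})$. The increments of $S_i$ and $\hat S_i$ agree after step $\nu$. They have bounded second moments, since two consecutive values of $S_i$ have joint density at most $C\varphi(b-a)/W$ on $[0,W]^2$. The cost of each path is therefore at most
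\[
k\Big(\frac{v^2}2+\frac{\pi^2}{2W^2}\Big)+C\nu\le k\ln2+Ck/\nu^3+C\nu.
\]

\paragraph{Other weights:}
We generate the remaining weights from left to right, together with upper bounds $Y_t$ on the scores. Start with $Y_0=0$. Consider an edge $e$ from $x$ to $y$ in step $t+1$ that lies on neither path. Draw its weight from the original distribution, conditioned on
\[
Y_t(x)+w(e)\le
\begin{cases}\hat S_i(t+1)&\text{if }y=\xi_i(t+1),\\ W&\text{if $y$ is on neither path.}\end{cases}
\]
Put $Y_{t+1}(\xi_i(t+1))=\hat S_i(t+1)$. At any other node, let $Y_{t+1}$ be the maximum of zero and the two incoming values $Y_t(x)+w(e)$. By induction, $A_t\le Y_t$, with equality on both paths. Thus both paths are survivors.

Conditioning on $w(e)\le z$ costs $-\ln\Pr(w(e)\le z)$. For all real $z$, this is at most $Ce^{-vz/2}$ and also at most $Ce^{-3vz/2}$. An edge leaving $x$ therefore costs at most
\begin{equation}\label{eq:cost}
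Ce^{-v\hat S_i(t+1)/2}F(Y_t(x))\qquad\text{or}\qquad Ce^{-vW}F(Y_t(x)),
\end{equation}
in the first and the second case, respectively.

Couple the conditioned weights with independent unconditioned ones that are at least as large. Trace $Y_t(x)$ backwards until the value is zero or one of the two paths is reached. Summing over all possible traces gives
\begin{equation}\label{eq:trace}
\E_Q\big[F(Y_t(x))\mid\xi_1,\xi_2,S_1,S_2\big]\le\sum_{j\ge0}T^jF(0)+\sum_{i=1}^2\sum_{j=0}^{t-1}2^{-j}n_{ij}(x)\,T^jF(S_i(t-j)).
\end{equation}
Here $n_{ij}(x)$ is the number of paths from $\xi_i(t-j)$ to $x$ at time $t$. The first sum is at most $C$, and $\sum_xn_{ij}(x)=2^j$. By (\ref{eq:stationary}), $\sum_x\E_Q[F(Y_t(x))]\le Cm$. The edges of the second kind in (\ref{eq:cost}) thus cost at most $Cme^{-vW}\le C\nu^{-3}$ per step.

An edge of the first kind that enters $\xi_{i'}(t+1)$ leaves the state $x$ obtained from $\xi_{i'}(t)$ by flipping its oldest bit. For this $x$, we claim that $\E[2^{-j}n_{ij}(x)]\le2/m$. This is clear for $j\ge\nu$. For $j<\nu$, a path exists only if $i\ne i'$ and $\delta$ reads $10\dots0$ on $(t-\nu,t-j]$, which has probability at most $2^{j+1-\nu}$.

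Combining this claim with (\ref{eq:stationary}), (\ref{eq:trace}) and the covariance inequality, we find that such an edge has expected cost at most $C\nu^{-3}$ when $t+1\ge\nu$. In earlier steps we use only $\hat S_{i'}\ge0$, and the cost is at most $C$.

The total cost is at most $2k\ln2+Ck/\nu^3+C\nu$, and the lemma follows from (\ref{eq:entropy}).\qed
\end{proof}

\subsection{Sequences generated by the HMM}\label{sec:hmm}

We now write $\Pr_\mu$ and $\E_\mu$ to indicate the signal strength. Given the initial hidden state, the density of $k$ observations with respect to $\Pr_0$ is
\[
Z_k=2^{-k}\sum_\xi\prod_{e\in\xi}\lambda_e,\qquad\lambda_e=e^{\mu X(e)-\mu^2/2},
\]
where the sum runs over the paths of length $k$ from that state.

\begin{lemma}\label{lem:transfer}
For $0\le\mu<\beta$, there are $\varepsilon,C>0$ such that both $\E_0[Z_k^{1+\varepsilon}]$ and $\E_0[Z_k^{-1}]$ are at most $C^{1+k/\nu^4}$ for all $k$.
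\end{lemma}

\begin{proof}
Given the first $k$ observations, $Z_{k+k'}/Z_k$ is a convex combination of densities of the form $Z_{k'}$. By Jensen's inequality, it suffices to bound both moments by a constant for $k\le\nu^4$.

Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)\mu^2<\beta^2$. We have $\E_0[Z_k^{1+\varepsilon}]=\E_\mu[Z_k^\varepsilon]$. Given the hidden path and the observations on it, the expectation of $Z_k$ is the average, over $\xi$, of the product of $\lambda_e$ on the edges that $\xi$ shares with the hidden path. As in Lemma \ref{lem:second}, a maximal shared run of $j$ edges contributes a probability factor $2^{-j}$ if it starts in the first step, and $2^{-j}/m$ otherwise.

Apply conditional Jensen's inequality, followed by $(\sum x_i)^\varepsilon\le\sum x_i^\varepsilon$. Each shared edge then contributes $q=2^{-\varepsilon}e^{\varepsilon(1+\varepsilon)\mu^2/2}<1$, and so
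\[
\E_\mu[Z_k^\varepsilon]\le\frac1{1-q}\sum_{i\ge0}\Big(\frac{km^{-\varepsilon}}{1-q}\Big)^i\le C.
\]

Since $\E_0[Z_k]=1$, H\"older's inequality now gives $\Pr_0(Z_k>1/2)\ge c_1$ for a constant $c_1\in(0,1)$. Markov's inequality gives $\Pr_0(Z_k>2/c_1)\le c_1/2$.

We finish as in \cite{Paouris2018}. Let $\Phi$ be the standard normal distribution function. Ehrhard's inequality \cite{Ehrhard1983} implies that $x\mapsto\Phi^{-1}(\Pr(f\le x))$ is concave for every convex function $f$ of a standard Gaussian vector. Take $f=\ln Z_k$. The concave function is at most $\Phi^{-1}(1-c_1)$ at $-\ln2$, and at least $\Phi^{-1}(1-c_1/2)$ at $\ln(2/c_1)$. It is therefore at most $C-c|x|$ for $x\le-\ln2$. This Gaussian lower tail gives $\E_0[Z_k^{-1}]\le C$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
Condition on the observations and hidden states up to some time. For any event $\mathcal E$ determined by the next $k$ observations, H\"older's inequality and Lemma \ref{lem:transfer} give
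\[
C^{-1-k/\nu^4}\,{\Pr}_0(\mathcal E)^2\le{\Pr}_\mu(\mathcal E)\le C^{1+k/\nu^4}\,{\Pr}_0(\mathcal E)^{\varepsilon/(1+\varepsilon)}.
\]
Lemmas \ref{lem:typical}, \ref{lem:upper} and \ref{lem:lower} hold for every initial score vector, so we may apply them to the last steps before time $t$. This proves (a), (c), and the lower bound in (b). The upper bound in (b) follows from (a) by comparing all survivors with a fixed one.

For (d), a union bound gives $\Pr_\mu(M_n>k)\le Cnm\,e^{-ck/\nu^3}$, and hence $\E_\mu[M_n]\le C\nu^3\ln(nm)$. Conversely, split the input into segments of length $k=\lfloor c\nu^3\ln n\rfloor$, where $c$ is small. Let $n$ be at least a sufficiently large power of $m$. Conditionally on the past, each segment ends with $D_t\ge k$ with probability at least $n^{-1/2}$. There are at least $n^{3/4}$ segments, so $M_n\ge k$ with probability $1-o(1)$.\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:strong}]
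Condition on the hidden path $\xi$. The reciprocal of the density of $k$ observations then has $\Pr_0$-mean $e^{\mu^2k}$. By Lemma \ref{lem:lower} and the Cauchy--Schwarz inequality, $\Pr_\mu(D_t>k)\ge m^{-C}e^{-Ck}$, also conditionally on the input up to time $t-k-1$.

For the upper bound, let $k\ge8\nu$ and consider the last $k$ steps. If $D_t>k$, two survivors are disjoint there, so one of them, $\rho$, differs from $\xi$ in at least $k/2$ edges. Let $\xi'$ have the end states of $\rho$ and otherwise the bits of $\xi$. It differs from $\xi$ in at most $2\nu$ edges.

The set $I$ of steps in which $\rho$ and $\xi'$ differ has size at least $k/4$, and consists of runs longer than $\nu$. There are $m^2e^{o(1)k}$ choices for the end states and $I$, and then at most $2^{|I|}$ choices for $\rho$.

Let $x=(\mu+\beta)/2$. Since $\rho$ is optimal, either its observations over $I$ sum to at least $x|I|$, or those of $\xi'$ sum to at most $x|I|$. The mean of the first sum is at most $2\mu\nu$, and the mean of the second is at least $\mu|I|-2\mu\nu$. As $x<\mu$ and $x^2/2>\ln2$, Gaussian tail bounds give $\Pr_\mu(D_t>k)\le m^Ce^{-ck}$. The bounds on $\E_\mu[M_n]$ follow as in the previous proof.\qed
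\end{proof}

\section{Conclusion}

In this paper, we found the order of the memory used by the on-line Viterbi algorithm on a family of HMMs with arbitrarily many states. On i.i.d.\ input, and for any signal below the capacity threshold, the expected maximum size of the table is $\Theta(m\log^3m\,\log n)$ back pointers. The logarithmic dependence on $n$ suggested in \cite{Sramek2007} is thus correct for these models, but its coefficient contains an additional factor $\log^3m$. In this regime, a delay proportional to the register length is too short for exact decoding at almost every position.

Several questions remain open. We have not identified the leading constant; the heuristic theory of \cite{Brunet2007} suggests a table length of $(\ln^3m)(\ln n)/(\pi^2\beta^2)$ when first $n$ and then $m$ tend to infinity. Does the rescaled tree of survivors converge to the Bolthausen--Sznitman coalescent, as predicted for random wiring in \cite{Brunet2008}? At a typical position, our bounds place the table length between $c\log^3m$ and $C\log^4m$. What is its exact order? Finally, our proofs use independent Gaussian scores. Does the cubic law also hold for HMMs over a small alphabet, where many transitions share the same score?

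\end{document}
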